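\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ve}[2]{\langle #1 , #2 \rangle}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Lmin}{L_{\min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\title{Communication Complexity of Randomized Block-Coordinate Descent Methods on an Arbitrary Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine, up to logarithmic factors, how much communication is needed to minimize a composite convex function whose $n$ blocks are stored at the nodes of a network. Let $L_S$ be the Lipschitz constant of the gradient of the smooth term with respect to the blocks in $S$, and let $R$ bound the initial distance to a minimizer. We prove that a randomized first-order method must send $\Omega(R\sqrt{\min\{L_S,L_{S^c}\}/\epsilon})$ messages across the cut $(S,S^c)$ to reach accuracy $\epsilon$. Our main result is that there is no other obstruction. Whenever the links are given budgets that meet this requirement on every cut, an accelerated block-coordinate method solves the problem with high probability within those budgets, in expectation and up to logarithmic factors. This holds for every network and every possible family $\{L_S\}$, and there is an analogue for strongly convex problems. On a square grid with unit block constants the method sends $\tilde O(nR/\sqrt\epsilon)$ messages, whereas the guarantees of accelerated coordinate descent and of the accelerated gradient method both amount to $n^{3/2}R/\sqrt\epsilon$. For sparse regression, linear classification and decentralized finite-sum problems, each message is a single vector.
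\end{abstract}

\section{Introduction}

The broad aim of this paper is to understand the cost of solving a convex problem whose data cannot be brought to one place. We have in mind problems with the following two features.
\begin{enumerate}
\item \textbf{Location of Data.} Reaching a block of data may cost much more than processing it.
\begin{itemize}
\item \textbf{Network.} The blocks belong to different machines, and the links between the machines differ in price or in the traffic they can bear.
\item \textbf{Storage.} A single processor moves between storage locations and pays for the distance it covers.
\end{itemize}
\item \textbf{Coupling of Data.} How often a part of the data must be consulted depends on the curvature of the objective in the corresponding variables.
\begin{itemize}
\item \textbf{Blocks.} For a single block $i$, this curvature is measured by a Lipschitz constant $L_i$.
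\item \textbf{Groups.} A link usually separates a whole group $S$ of blocks from the others. The constant $L_S$ of the group can lie anywhere between $\max_{i\in S}L_i$ and $\sum_{i\in S}L_i$.
\end{itemize}
\end{enumerate}

Richt\'arik and Tak\'a\v{c} \cite{RT} name limited memory and data spread over a network among the reasons for using coordinate descent (CD) methods. Their bounds, like most later ones, count iterations and therefore charge the same amount for every block. We ask what the best possible method is when the movement of information is what we pay for.

\subsection{Block Coordinate Descent Methods on Networks}

Complexity bounds for randomized CD were given by Nesterov \cite{Nes12} for smooth problems and in \cite{RT} for composite ones. They were later sharpened \cite{LuXiao} and accelerated \cite{Nes12,LeeSidford,APPROX}. For the following discussion let $L_i=1$ for all $i$, and let $R$ be the initial distance to a solution.

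\paragraph{Choice of blocks.} With independent uniform choices, accelerated CD needs about $nR/\sqrt\epsilon$ block updates. However, consecutive blocks are typically far apart. An accelerated full gradient method can collect the blocks cheaply along a spanning tree, but it may need $\sqrt n$ times as many block updates. On a $\sqrt n\times\sqrt n$ grid the two losses are equal, and both methods send about $n^{3/2}R/\sqrt\epsilon$ messages.

A third option is to let the current block follow a random walk \cite{Sun,Hendrikx,Even,Kuruzov}. Each step is then cheap, but the guarantees deteriorate with the mixing or hitting time of the walk.

\paragraph{Frequency of updates.} For one fixed partition of the variables, it is enough to visit a part $S$ about $\sqrt{L_S}\,R/\sqrt\epsilon$ times \cite{NUACDM,NesStich}. A network calls for many partitions at once: coordinates within machines, machines within racks, and so on. These requirements appear to conflict. If $L_S=|S|$ and the blocks are chosen independently at the right frequency, then $S$ is visited $\sqrt{|S|}$ times too often. If $S$ is updated as a whole at the right frequency, then each of its blocks is visited $\sqrt{|S|}$ times too often. We show that the conflict can be resolved at all scales simultaneously.

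\subsection{Problem Description and Our Contribution}

\paragraph{The problem.} We consider
\begin{equation}\label{eq:P}
\min_{x} F(x)\eqdef f(x)+\Psi(x),
\end{equation}
where $f$ is smooth and convex, and $\Psi$ is convex and block separable. Block $i$ resides at node $i$ of a connected graph $G=([n],E)$, where $[n]=\{1,\dots,n\}$ and $n\ge2$. We assume that \eqref{eq:P} has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, and write $F^*=F(x^*)$.

Let $N_e$ be the number of messages that a method sends over the edge $e$. We wish to know which load vectors $(N_e)$ suffice to reach accuracy $\epsilon$. In particular, given prices $d_e\ge0$, we wish to find the least possible cost $\sum_e d_eN_e$.

\paragraph{Communication complexity results.} Distributed CD methods have been analyzed for clusters of machines \cite{Hydra} and for tree networks \cite{Cho}. Arjevani and Shamir \cite{AS} proved lower bounds on the number of communication rounds by dividing the links of Nesterov's chain function between two machines. Chen, Luo and Zhang \cite{CLZ} treated data partitioned by features. Scaman et al.\ \cite{Scaman} found the optimal number of rounds in terms of the diameter or the spectral gap of the network. A round may use every link, so these results do not determine the traffic. Nabli and Oyallon \cite{DADAO} count individual exchanges and bound their number by spectral quantities. For problems such as testing equality, topology-dependent bounds were obtained through cuts and metric embeddings by Chattopadhyay, Radhakrishnan and Rudra \cite{CRR}. We know of no earlier characterization of the traffic that \eqref{eq:P} requires on a general network.

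\paragraph{Contribution.} For $\emptyset\ne S\subsetneq[n]$, let $\partial S$ be the set of edges between $S$ and $S^c$, and put $\Lambda_S=\min\{L_S,L_{S^c}\}$. Define
\begin{equation}\label{eq:cut}
\cC\eqdef\Big\{c\in\R^E_+ \;:\; \sum_{e\in\partial S}c_e\ge\sqrt{\Lambda_S}\ \text{ for all } S\Big\},
\qquad
\cT(d)\eqdef\min_{c\in\cC}\sum_{e\in E}d_ec_e .
\end{equation}
We prove that, up to logarithmic factors, \emph{the achievable load vectors are exactly those in $\frac{R}{\sqrt\epsilon}\,\cC$}. Table~\ref{T:main} lists the resulting bounds on the cost. In it, $L=L_{[n]}$, $\Lmin=\min_iL_{\{i\}}$ and $J=\lceil\log_4(L/\Lmin)\rceil$. The factor $\alpha$ is $O(\log n)$ in general and equals $1$ if $G$ is a tree. If the blocks are scaled to have equal constants, then $J=O(\log n)$.

\begin{table}[!ht]
\centering
{\footnotesize
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|ccc|}
\hline
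Method & Objective & Expected cost $\sum_e d_eN_e$\\
\hline\hline
Algorithm~\ref{alg} (Theorem~\ref{thm:main}) & convex & $O\Big(\alpha(J+1)\,\cT(d)\frac{R}{\sqrt\epsilon}\log\frac{2LR^2}{\epsilon\rho}\Big)$\\
any method (Theorem~\ref{thm:lb}) & convex & $\Omega\Big(\cT(d)\frac{R}{\sqrt\epsilon}\Big)$\\
Algorithm~\ref{alg} (Theorem~\ref{thm:main}) & $\mu$-strongly convex & $O\Big(\alpha(J+1)\frac{\cT(d)}{\sqrt\mu}\log\frac{2L^2R^2}{\mu\epsilon\rho}\Big)$\\
any method (Theorem~\ref{thm:lbsc}) & $\mu$-strongly convex & $\Omega\Big(\frac{\cT(d)}{\sqrt\mu}\log\frac{\mu R^2}{\epsilon}\Big)$\\
\hline
\end{tabular}}
\caption{The cost of achieving $\Prob(F(x)-F^*\le\epsilon)\ge1-\rho$, for $\rho\le\frac12$. The theorems give the ranges of $\epsilon$ and $\mu$.}
\label{T:main}
\end{table}

The main features of these results are as follows.
\begin{enumerate}
\item \textbf{Every network.} The upper and lower bounds are compared on the same graph, and the upper bound holds on all links at once.
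\item \textbf{Every smoothness profile.} They are also compared for the same family $\{L_S\}$. The assumption made in \cite{Nes12,RT} is the special case $L_S=\sum_{i\in S}L_i$.
\item \textbf{All scales at once.} Given any nested family of groups of blocks, one method visits every group $S$ only $\tilde O(\sqrt{L_S}\,R/\sqrt\epsilon)$ times. This is the main new ingredient.
\item \textbf{Two dimensions suffice.} For $L_S=|S|$, the constraints in \eqref{eq:cut} have the form of the isoperimetric inequality in the plane. Consequently a square grid is as good, up to logarithms, as direct access to every block.
\item \textbf{Short messages.} If $f(x)=\phi(Ax)$, each message is one vector of the dimension of $Ax$. The lower bounds allow messages of any length and need no linear span assumption.
\end{enumerate}

The lower bounds are oracle bounds of the usual dimension-free kind, and their instances have large blocks. For a general black-box $f$ our method uses long messages. The constants $L_S$ are assumed known. We do not know whether the logarithmic gaps in Table~\ref{T:main} can be closed.

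Several ideas are borrowed. Telescoping estimators with nested reference points appear in \cite{SNVRG}. Attraction towards an averaged reference point comes from Katyusha \cite{Katyusha}, and updating a variable through a conjugate function comes from \cite{LanZhou}. The passage from trees to graphs is R\"acke's argument \cite{Racke}, based on \cite{FRT}. The lower bounds combine the split chain of \cite{AS}, a linear form of pointer chasing \cite{NW}, direct sums as in \cite{WS}, and a packing of cuts as in \cite{CRR}.

\paragraph{Contents.} Section~\ref{sec:prelim} states the assumptions, describes the method and proves the sampling inequality behind it. Section~\ref{sec:composite} analyzes the method, and Section~\ref{sec:network} runs it on a network. The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:comparison} compares our guarantees with earlier ones, and Section~\ref{sec:applications} treats two applications.

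\section{Assumptions and the Algorithm}\label{sec:prelim}

\paragraph{Block structure.} We write $x=(x^{(1)},\dots,x^{(n)})$ and use the standard Euclidean norm. Other Euclidean block norms, including the weighted norm of \cite{RT}, reduce to this one by a change of variables within each block. For $S\subseteq[n]$, the vector $x_S$ is obtained from $x$ by setting the blocks outside $S$ to zero. We put $\nabla_Sf=(\nabla f)_S$ and $\nabla_if=(\nabla f)^{(i)}$. For numbers $a_i$ and a set $B$ of indices, $a(B)=\sum_{i\in B}a_i$.

\paragraph{Smoothness of $f$.} The function $f$ is convex and differentiable, and for all $x$, $t$ and nonempty $S\subseteq[n]$,
\begin{equation}\label{eq:lip}
\|\nabla_Sf(x+t_S)-\nabla_Sf(x)\|\le L_S\|t_S\|.
\end{equation}
It follows that
\begin{equation}\label{eq:upper}
f(x+t_S)\le f(x)+\ve{\nabla f(x)}{t_S}+\tfrac{L_S}{2}\|t_S\|^2 .
\end{equation}
We call a family $\{L_S\}$ of positive numbers a \emph{profile} if it consists of the smallest constants in \eqref{eq:lip} for some convex function. A profile is fixed throughout, and our problem class contains every $f$ satisfying \eqref{eq:lip}, with blocks of any dimension. Clearly $L_S\le L_{S'}$ whenever $S\subseteq S'$.

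\begin{example}
The profile of $\frac12\|Ax-b\|^2$ is $L_S=\|A_S\|^2$, the squared spectral norm of the columns belonging to $S$. In particular, $\frac12(\sum_i\sqrt{L_i}\,x^{(i)})^2$ has the profile $L_S=\sum_{i\in S}L_i$. By \cite[Lemma 2]{Nes12}, every convex function with block constants $L_i$ satisfies \eqref{eq:lip} with this last profile.
\end{example}

\paragraph{Separability of $\Psi$.} We have $\Psi(x)=\sum_i\Psi_i(x^{(i)})$, where each $\Psi_i$ is proper, closed and convex. The algorithm is stated for a $\mu$-strongly convex $\Psi$ with $0<\mu\le\Lmin$. A larger $\mu$ is covered by passing to $\max\{L_S,\mu\}$, which is again a profile: add to each block a new coordinate $s$ with the term $\frac\mu2s^2$. The convex case is treated in Section~\ref{sec:convex}.

The conjugate $\Psi^*$ has a $\frac1\mu$-Lipschitz gradient
\[
Z(u)\eqdef\nabla\Psi^*(u)=\arg\min_z\{\Psi(z)-\ve{u}{z}\}.
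\]
Its $i$-th block $Z_i(u^{(i)})$ depends only on $u^{(i)}$ and $\Psi_i$.

\paragraph{The network.} Node $i$ knows $\Psi_i$. It has access to $f$ in one of two ways, and our results hold for each of them.
\begin{itemize}
\item[(A)] Node $i$ can evaluate $\nabla_if$ at any point.
\item[(B)] We have $f(x)=\phi(Ax)$ with $Ax=\sum_iA_ix^{(i)}\in\R^m$ and a differentiable $\phi$ known to all nodes. Node $i$ can multiply vectors by $A_i$ and by $A_i^T$.
\end{itemize}
The graph, the profile, $x_0$ and the parameters are public, and the nodes share a source of randomness.

A \emph{method} proceeds in rounds. In a round, each node makes oracle calls and may send messages to its neighbors, which arrive before the next round. At the end, node $i$ outputs $x^{(i)}$. The number of rounds and the number of calls per round are subject to a fixed bound. This bound may be arbitrarily large, but it may not depend on the dimensions of the blocks or on $m$.

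\paragraph{Sampling.} A \emph{hierarchy} $\cH$ is a family of nonempty subsets of $[n]$ that contains $[n]$ and all singletons, and in which any two sets are nested or disjoint. For $S\ne[n]$ in $\cH$, its \emph{parent} $S^+$ is the smallest member of $\cH$ strictly containing it. Given a threshold $0<\lambda\le L$, let
\begin{equation}\label{eq:p}
p_S=p_S(\lambda)\eqdef\min\big\{1,(L_S/\lambda)^{2/3}\big\}.
\end{equation}
A \emph{sample} is drawn from the top down. The set $[n]$ is \emph{active}. If $S^+$ is active, then $S$ becomes active with probability $p_S/p_{S^+}$, using an independent coin. Otherwise $S$ is inactive. Thus $S$ is active with probability $p_S$.

We denote by $\cS_\lambda(v)$ the vector whose $i$-th block is $v^{(i)}/p_{\{i\}}$ if $\{i\}$ is active, and zero otherwise. Each use of $\cS_\lambda$ draws a new sample.

\paragraph{The algorithm.} Recall that $J=\lceil\log_4(L/\Lmin)\rceil$. For $j=0,\dots,J$ put
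\[
\kappa=\tfrac L\mu,\qquad \beta=\sqrt{12\kappa},\qquad \beta_j=2^{-j}\beta,\qquad \lambda_j=4^{-j}L,\qquad \Gamma=1+\sum_{j=0}^J\beta_j .
\]
Level $j$ of Algorithm~\ref{alg} is refreshed once every $2^j$ iterations and keeps its variables in between. The slower a level is, the larger its sample. Since $\lambda_J\le\Lmin$, the sample of level $J$ contains every block.

\begin{algorithm}[h!]
\caption{HCDC$(\cH,x_0)$ (\textbf{H}ierarchical \textbf{C}oordinate \textbf{D}escent for \textbf{C}omposite Functions)}
\label{alg}
\begin{algorithmic}
\STATE Set $u_0=-\nabla f(x_0)$, $z_0=Z(u_0)$, and $(x_s,u_s)=(x_0,u_0)$ for $s<0$
\FOR{$k=1,2,\dots$}
\FOR{$j=J,J-1,\dots,0$ such that $2^j$ divides $k-1$}
\STATE $(\bar x_j,\bar u_j)=2^{-j}\sum_{s=k-2^j}^{k-1}(x_s,u_s)$
\STATE $v_j=Z(\bar u_j)-Z(\bar u_{j+1})$ if $j<J$, and $v_j=Z(\bar u_j)$ if $j=J$
\STATE $\hat v_j=\cS_{\lambda_j}(v_j)$
\ENDFOR
\STATE $q_k=\frac1\Gamma\sum_{j=0}^J(\beta_j\bar x_j+\hat v_j)$
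\STATE $u_k=\frac1\Gamma\big(\sum_{j=0}^J\beta_j\bar u_j-\nabla f(q_k)\big)$, \quad $z_k=Z(u_k)$
\STATE $x_k=q_k+\frac1\Gamma\cS_{\lambda_0}(z_k-z_{k-1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vectors $\nabla f(q_k)$, $u_k$, $\bar u_j$, $z_k$ and $v_j$ serve only to define the method. A block of one of them is computed only when a sample or the final output requires it. Section~\ref{sec:network} gives the details.

\paragraph{A technical result.} The following theorem bounds the harm done by a sample and the frequency with which a group is disturbed. Neither bound depends on the depth of the hierarchy.

\begin{theorem}\label{thm:sample}
Let $f$ satisfy \eqref{eq:upper} and let $0<\lambda\le L$. Then for all $x$ and $v$,
\begin{equation}\label{eq:noise}
\E\big[f(x+\cS_\lambda(v)-v)\big]\le f(x)+\lambda\|v\|^2 .
\end{equation}
Moreover, for every $S\in\cH$,
\begin{equation}\label{eq:freq}
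\sum_{j=0}^J2^{-j}p_S(\lambda_j)\le7\sqrt{L_S/L}.
\end{equation}
\end{theorem}

\begin{proof}
Let $w_S=1/p_S$ if $S$ is active and $w_S=0$ otherwise. Since $w_{[n]}=1$, telescoping over the sets that contain a given block yields
\[
\cS_\lambda(v)-v=\sum_{S\in\cH,\,S\ne[n]}(w_S-w_{S^+})\,v_S .
\]
Reveal the sets one at a time, parents first. Given everything revealed earlier, $w_S$ has mean $w_{S^+}$. Hence
\[
\E(w_S-w_{S^+})^2=\E w_S^2-\E w_{S^+}^2=\tfrac1{p_S}-\tfrac1{p_{S^+}}.
\]
Apply \eqref{eq:upper} to each increment in this order. The linear terms have mean zero, so
\[
\E\big[f(x+\cS_\lambda(v)-v)\big]\le f(x)+\tfrac12\sum_{i=1}^n\|v^{(i)}\|^2\sum_{S\ni i,\,S\ne[n]}L_S\Big(\tfrac1{p_S}-\tfrac1{p_{S^+}}\Big).
\]
A term with $p_S=1$ vanishes. For any other term we have $L_S=\lambda p_S^{3/2}$, and therefore
\[
L_S\Big(\tfrac1{p_S}-\tfrac1{p_{S^+}}\Big)=\lambda\int_{p_S}^{p_{S^+}}\frac{p_S^{3/2}}{r^2}\,dr\le\lambda\int_{p_S}^{p_{S^+}}\frac{dr}{\sqrt r}.
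\]
For a fixed $i$, the intervals of integration lie in $[0,1]$ and do not overlap. The inner sum is thus at most $2\lambda$, which proves \eqref{eq:noise}.

Now let $s=\sqrt{L_S/L}$. Then $2^{-j}p_S(\lambda_j)=s\min\{(2^js)^{-1},(2^js)^{1/3}\}$. The terms with $2^js\ge1$ add up to at most $2s$. The others add up to at most $s/(1-2^{-1/3})<5s$.
\end{proof}

\paragraph{The exponent.} Any exponent strictly between $\frac12$ and $1$ could be used in \eqref{eq:p}. With the familiar exponent $1$ the first sum in the proof would lose a logarithm, and with the exponent $\frac12$ the second one would.

\section{Coordinate Descent for Composite Functions}\label{sec:composite}

In this section the hierarchy is arbitrary and the network plays no role. Let $u^*=-\nabla f(x^*)$. Optimality gives $u^*\in\partial\Psi(x^*)$, that is, $Z(u^*)=x^*$. The analysis uses the nonnegative convex functions
\begin{align*}
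\varphi(x)&\eqdef f(x)-f(x^*)+\ve{u^*}{x-x^*},\\
\psi(u)&\eqdef\Psi^*(u)-\Psi^*(u^*)-\ve{x^*}{u-u^*},
\end{align*}
and their sum $\Phi(x,u)=\varphi(x)+\psi(u)$. Note that $\varphi$ satisfies \eqref{eq:upper} and that $\nabla\psi(u)=Z(u)-x^*$. By \cite[Theorem 2.1.5]{NesBook},
\begin{equation}\label{eq:coco}
\psi(u')\ge\psi(u)+\ve{\nabla\psi(u)}{u'-u}+\tfrac\mu2\|Z(u')-Z(u)\|^2 .
\end{equation}
We also put
\[
B_k\eqdef\Psi(z_k)-\Psi(x^*)-\ve{u^*}{z_k-x^*}\ge0,
\]
so that $F(z_k)-F^*=\varphi(z_k)+B_k$.

The difficulty is that one sample is reused for many iterations, so the iterates depend on its error. The next lemma avoids this dependence by attaching the error of level $j$ to the point $\bar x_j$, which is fixed before the sample is drawn.

\begin{lemma}\label{lem:step}
Let $k\ge1$, and let $\bar x_j,\bar u_j$ be the averages used in iteration $k$. Then
\begin{equation}\label{eq:step}
\Gamma\,\E\Phi(x_k,u_k)+\E B_k\le\sum_{j=0}^J\beta_j\,\E\Phi(\bar x_j,\bar u_j).
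\end{equation}
\end{lemma}

\begin{proof}
All random variables below take finitely many values. Put
\[
g=\nabla\varphi(q_k)=\nabla f(q_k)+u^*,\qquad \delta_j=\|z_k-Z(\bar u_j)\|^2,\qquad \xi_j=\hat v_j-v_j .
\]
We have $\xi_J=0$. Since $\bar u_0=u_{k-1}$, we also have $\sum_jv_j=z_{k-1}$ and $\delta_0=\|z_k-z_{k-1}\|^2$.

We first bound $\psi(u_k)$. The update of $u_k$ can be written as
\[
\sum_j\beta_j(u_k-\bar u_j)+(u_k-u^*)=-g .
\]
Take the inner product with $\nabla\psi(u_k)=z_k-x^*$. By \eqref{eq:coco},
\[
\ve{z_k-x^*}{u_k-\bar u_j}\ge\psi(u_k)-\psi(\bar u_j)+\tfrac\mu2\delta_j .
\]
The Fenchel equalities at $(z_k,u_k)$ and $(x^*,u^*)$ give $\ve{z_k-x^*}{u_k-u^*}=\psi(u_k)+B_k$. Hence
\begin{equation}\label{eq:dual}
\Gamma\psi(u_k)+B_k\le\sum_j\beta_j\Big(\psi(\bar u_j)-\tfrac\mu2\delta_j\Big)-\ve{g}{z_k-x^*}.
\end{equation}

Next we bound $\varphi(x_k)$. The definition of $q_k$ expresses it as a convex combination:
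\[
\Gamma q_k=z_{k-1}+\sum_j\beta_j\big(\bar x_j+\xi_j/\beta_j\big).
\]
The affine function $l(y)=\varphi(q_k)+\ve{g}{y-q_k}$ lies below $\varphi$. In particular $l(x^*)\le0$, so $l(z_{k-1})\le\ve{g}{z_{k-1}-x^*}$. Evaluating $l$ on the convex combination, we obtain for every outcome
\begin{equation}\label{eq:q}
\Gamma\varphi(q_k)\le\ve{g}{z_{k-1}-x^*}+\sum_j\beta_j\varphi\big(\bar x_j+\xi_j/\beta_j\big).
\end{equation}
Both $\bar x_j$ and $v_j$ are determined before $\hat v_j$ is drawn. Conditioning on that moment and applying \eqref{eq:noise} to $v_j/\beta_j$ gives, for $j<J$,
\begin{equation}\label{eq:level}
\beta_j\,\E\varphi\big(\bar x_j+\xi_j/\beta_j\big)\le\beta_j\,\E\varphi(\bar x_j)+\tfrac L\beta2^{-j}\,\E\|v_j\|^2 .
\end{equation}
For the last sample of the iteration, apply \eqref{eq:noise} at the point $q_k+(z_k-z_{k-1})/\Gamma$, and then \eqref{eq:upper} with $S=[n]$. This yields
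\begin{equation}\label{eq:x}
\Gamma\,\E\varphi(x_k)\le\E\Big[\Gamma\varphi(q_k)+\ve{g}{z_k-z_{k-1}}+\tfrac{3L}{2\Gamma}\delta_0\Big].
\end{equation}

For $j<J$ we have $\|v_j\|^2\le2\delta_j+2\delta_{j+1}$. Since $\Gamma\ge\beta$ and $\beta^2=12L/\mu$,
\[
\tfrac{3L}{2\Gamma}\delta_0+\tfrac L\beta\sum_{j<J}2^{-j}\|v_j\|^2\le\tfrac{6L}\beta\sum_{j=0}^J2^{-j}\delta_j=\tfrac\mu2\sum_{j=0}^J\beta_j\delta_j .
\]
Together with \eqref{eq:q}--\eqref{eq:x}, this shows that
\[
\Gamma\,\E\varphi(x_k)\le\E\Big[\sum_j\beta_j\Big(\varphi(\bar x_j)+\tfrac\mu2\delta_j\Big)+\ve{g}{z_k-x^*}\Big].
\]
Adding the expectation of \eqref{eq:dual} proves the lemma.
\end{proof}

\subsection{Strongly Convex Objective}

The method needs as many iterations as the accelerated gradient method, up to logarithmic factors. A group $S$ takes part in only an $O(\sqrt{L_S/L})$ fraction of them.

\begin{theorem}\label{thm:sc}
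Let $\Psi$ be $\mu$-strongly convex with $0<\mu\le\Lmin$. Take an accuracy $0<\epsilon\le LR^2$, a confidence level $0<\rho<1$, and
\begin{equation}\label{eq:K}
K=\Big\lceil14(J+1)\sqrt\kappa\,\log\tfrac{9\kappa^2LR^2}{\epsilon\rho}\Big\rceil .
\end{equation}
Then HCDC$(\cH,x_0)$ satisfies $\Prob(F(z_K)-F^*\le\epsilon)\ge1-\rho$. For every $S\in\cH$, the expected number of samples in which $S$ is active is at most $14K\sqrt{L_S/L}$.
\end{theorem}

\begin{proof}
Let $\sigma=1/(4\beta(J+1))$ and $\Phi_0=\Phi(x_0,u_0)$. We claim that
\begin{equation}\label{eq:rate}
\E\Phi(x_k,u_k)\le e^{-\sigma k}\Phi_0
\end{equation}
for all integers $k$. This is clear for $k\le0$, so let $k\ge1$ and assume it for smaller indices.

The averages of level $j$ used in iteration $k$ involve only indices $s$ with $k-2^{j+1}<s<k$. Since $2^J\le2\sqrt\kappa\le\beta$, we have $\sigma2^{j+1}\le1$. By the convexity of $\Phi$ and the inequality $e^t\le1+2t$ on $[0,1]$, the right side of \eqref{eq:step} is at most
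\[
e^{-\sigma k}\Phi_0\sum_j\beta_j\big(1+\sigma2^{j+2}\big)=e^{-\sigma k}\Phi_0\Big(\sum_j\beta_j+4\sigma\beta(J+1)\Big)=\Gamma e^{-\sigma k}\Phi_0 .
\]
This proves \eqref{eq:rate}. It also gives $\E B_k\le\Gamma e^{-\sigma k}\Phi_0$.

By \eqref{eq:upper} and \eqref{eq:coco}, $\varphi(z_k)\le\frac L2\|z_k-x^*\|^2\le\kappa\psi(u_k)$. Further, $\Gamma\le1+2\beta\le8\kappa$ and $\Phi_0\le\frac L2R^2+\frac1{2\mu}L^2R^2\le\kappa LR^2$. Therefore
\[
\E[F(z_k)-F^*]\le9\kappa^2LR^2e^{-\sigma k}.
\]
As $4\beta\le14\sqrt\kappa$, the first statement follows from Markov's inequality.

Level $0$ draws $2K$ samples. Level $j\ge1$ draws $\lceil2^{-j}K\rceil$ samples, which is at most $2K\cdot2^{-j}$ because $K\ge2^J$. The second statement now follows from \eqref{eq:freq}.
\end{proof}

\subsection{Convex Objective}\label{sec:convex}

Without strong convexity we use the standard regularization, as in \cite{Nes12,RT}.

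\begin{theorem}\label{thm:convex}
Let $0<\epsilon\le\Lmin R^2$, $0<\rho<1$ and $\mu=\epsilon/R^2$, so that $\kappa=LR^2/\epsilon$. Run HCDC with $\Psi+\frac\mu2\|\cdot-x_0\|^2$ in place of $\Psi$ for
\[
K=\Big\lceil14(J+1)\sqrt\kappa\,\log\tfrac{18\kappa^3}{\rho}\Big\rceil
\]
iterations. Then both conclusions of Theorem~\ref{thm:sc} hold.
\end{theorem}

\begin{proof}
Let $F_\mu=F+\frac\mu2\|\cdot-x_0\|^2$, and let $x_\mu^*$ be its minimizer. From $F_\mu(x_\mu^*)\le F_\mu(x^*)$ and $F(x^*_\mu)\ge F^*$ we get $\|x_\mu^*-x_0\|\le R$ and $F_\mu(x_\mu^*)\le F^*+\frac\epsilon2$. Since $F\le F_\mu$, it remains to apply Theorem~\ref{thm:sc} to $F_\mu$ with accuracy $\frac\epsilon2$.
\end{proof}

\section{Coordinate Descent on a Network}\label{sec:network}

We now let the network determine the hierarchy.

\subsection{Trees}

Removing an edge $e$ from a tree on $[n]$ leaves two components. We write $S_e$ for one of them; the number $\Lambda_{S_e}$ does not depend on which.

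\begin{lemma}\label{lem:tree}
On any tree there is a hierarchy for which $K\ge2^J$ iterations of HCDC can be carried out with at most $44K\sqrt{\Lambda_{S_e}/L}$ messages, in expectation, on each edge $e$. At the end node $i$ holds $z_K^{(i)}$. In model (B), each message is one vector in $\R^m$.
\end{lemma}

\begin{proof}
Direct every edge towards a side with the larger constant, and root the tree at a node with no outgoing edge. Let $S_e$ be the subtree below $e$, and let $B\supseteq S_e$ be the subtree of a child of the root. Then
\[
L_{S_e}\le L_B\le L_{B^c}\le L_{S_e^c},
\]
so $L_{S_e}=\Lambda_{S_e}$. Let $\cH$ consist of the whole tree, the subtrees $S_e$ and the singletons. In any sample, the edges $e$ with $S_e$ active connect the root to all active blocks. Only these edges will be used.

Consider model (B). Here $u_k=A^Tr_k$, where
\[
r_0=-\nabla\phi(Ax_0),\qquad r_k=\tfrac1\Gamma\Big(\sum_j\beta_j\bar r_j-\nabla\phi(Aq_k)\Big),
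\]
and $\bar r_j$ is averaged in the same way as $\bar u_j$. The root maintains $r_k$ and $\bar r_j$, together with the images under $A$ of $x_k$, $q_k$, $\bar x_j$ and $\hat v_j$. All it needs from a sample is a sum of the form
\begin{equation}\label{eq:reply}
\sum_{i:\,\{i\}\text{ active}}\tfrac1{p_{\{i\}}}A_i\big(Z_i(A_i^Tr)-Z_i(A_i^Tr')\big),
\end{equation}
where the second term is absent for $v_J$. The root sends $r$ and $r'$ down the active edges, and partial sums are returned along them. This takes at most three messages per active edge. Two further messages per edge suffice to collect $Ax_0$ at the start and to distribute $r_K$ at the end.

In model (A) the root maintains $x_k$, $q_k$, $\bar x_j$ and $\hat v_j$ themselves. It sends down the list of points $x_0,q_1,q_2,\dots$ generated so far. From the values of $\nabla_if$ at these points, node $i$ computes the $i$-th blocks of all the $u_s$, and hence its block of the sampled vector or of $z_K$. The replies are concatenated on the way up.

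By the count in the proof of Theorem~\ref{thm:sc}, the expected load of $e$ is at most $42K\sqrt{L_{S_e}/L}+2$. Finally, $K\sqrt{L_{S_e}/L}\ge2^J\sqrt{\Lmin/L}\ge1$.
\end{proof}

\subsection{General Networks}

A \emph{routed tree} $\tau$ is a tree on $[n]$ together with, for each of its edges $t$, a simple path in $G$ joining the ends of $t$. Its load on $e\in E$ is
\[
\ell_e(\tau)=\sum_{t:\ \text{the path of }t\text{ uses }e}\sqrt{\Lambda_{S_t}} .
\]

We use the following theorem of Fakcharoenphol, Rao and Talwar \cite{FRT}, with the auxiliary vertices of their trees removed by \cite{Gupta}. There is $\alpha=O(\log n)$ such that, for every metric $\delta$ on $[n]$, some random edge-weighted tree with vertex set $[n]$ has a path metric $\delta_\tau$ satisfying
\begin{equation}\label{eq:frt}
\delta_\tau(i,i')\ge\delta(i,i')\quad\text{and}\quad\E\,\delta_\tau(i,i')\le\alpha\,\delta(i,i')\qquad\text{for all }i,i'.
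\end{equation}

\begin{lemma}\label{lem:route}
For every $c\in\cC$ there is a random routed tree with $\E\,\ell_e(\tau)\le\alpha c_e$ for all $e\in E$. If $G$ is a tree, this holds with $\alpha=1$.
\end{lemma}

\begin{proof}
If $G$ is a tree, take $\tau=G$. In general we follow \cite{Racke}. There are finitely many routed trees. If the claim fails, the convex hull of their load vectors can be strictly separated from $\alpha c-\R_+^E$. So there is $d\ge0$ with
\[
\ve{d}{\ell(\tau)}>\alpha\ve{d}{c}\qquad\text{for all }\tau .
\]
After a small perturbation we may assume that $d>0$.

Apply \eqref{eq:frt} to the shortest path metric $\delta$ defined by $d$, and route each tree edge along a shortest path. Then
\[
\ve{d}{\ell(\tau)}=\sum_t\delta(t)\sqrt{\Lambda_{S_t}}\le\sum_t\delta_\tau(t)\,c(\partial S_t)=\sum_{e\in E}c_e\,\delta_\tau(e).
\]
The last equality holds because $e\in\partial S_t$ exactly when $t$ lies on the tree path between the ends of $e$. Since $\delta(e)\le d_e$, the right side has expectation at most $\alpha\ve{d}{c}$. This is a contradiction.
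\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Take any network, any profile, any $c\in\cC$ and $0<\rho<1$. In each of the models (A) and (B) there is a method whose output $x$ satisfies $\Prob(F(x)-F^*\le\epsilon)\ge1-\rho$ and whose loads obey the following bounds on all edges $e$.
\begin{enumerate}
\item[(i)] If $0<\epsilon\le\Lmin R^2$, then
\[
\E N_e=O\Big(\alpha(J+1)\;c_e\,\tfrac{R}{\sqrt\epsilon}\,\log\tfrac{2LR^2}{\epsilon\rho}\Big).
\]
\item[(ii)] If $\Psi$ is $\mu$-strongly convex with $0<\mu\le\Lmin$, and $0<\epsilon\le LR^2$, then
\[
\E N_e=O\Big(\alpha(J+1)\;\tfrac{c_e}{\sqrt\mu}\,\log\tfrac{2L^2R^2}{\mu\epsilon\rho}\Big).
\]
\end{enumerate}
The implied constants are absolute. In model (B), each message is one vector in $\R^m$.
\end{theorem}

\begin{proof}
Draw $\tau$ as in Lemma~\ref{lem:route}. Run the method of Lemma~\ref{lem:tree} on it, forwarding each message along the path of its tree edge. Then
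\[
\E N_e\le\tfrac{44K}{\sqrt L}\,\E\,\ell_e(\tau)\le\tfrac{44K}{\sqrt L}\,\alpha c_e .
\]
Take $K$ from Theorem~\ref{thm:convex} in case (i) and from Theorem~\ref{thm:sc} in case (ii).
\end{proof}

Choosing $c$ optimal in \eqref{eq:cut} gives the upper bounds of Table~\ref{T:main}. They also bound the distance covered by a single moving processor, since it can evaluate a sample by a depth-first tour of the active edges.

\section{Lower Bounds}\label{sec:lower}

We need a hard function for each cut, and it must respect \emph{all} the constants of the given profile. The following property of profiles makes this possible.

\begin{lemma}\label{lem:weights}
For every nonempty $S\subseteq[n]$ there is $a\in\R^n_+$ with $a(S)=L_S$ and $a(B)\le L_B$ for all nonempty $B\subseteq[n]$.
\end{lemma}

\begin{proof}
Let $L'\le L_S$ be the maximum of $a(S)$ over all $a\ge0$ satisfying these inequalities. Let $f_0$ be a convex function whose smallest constants are the $L_B$. For two points $x,y$ put
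\[
g=\nabla f_0(y)-\nabla f_0(x),\qquad \Delta=f_0(y)-f_0(x)-\ve{\nabla f_0(x)}{y-x}.
\]
As a function of $y$, the quantity $\Delta$ is nonnegative, has gradient $g$ and satisfies \eqref{eq:upper}. Taking the step $-g_B/L_B$ shows that $\|g_B\|^2\le2L_B\Delta$ for every $B$.

If $\Delta=0$, then $g=0$. If $\Delta>0$, the vector $a_i=\|g^{(i)}\|^2/(2\Delta)$ is feasible. In both cases $\|g_S\|^2\le2L'\Delta$. Exchanging $x$ and $y$ and averaging the two inequalities gives $\|g_S\|^2\le L'\ve{g}{y-x}$. For $y=x+t_S$ this implies $\|g_S\|\le L'\|t_S\|$. Since $L_S$ is the smallest such constant, $L_S\le L'$.
\end{proof}

The next lemma says that a product of random rotations can be applied to a vector only in the natural order. Let $M\ge2$, let $W_1,\dots,W_{M-1}$ be independent uniformly distributed orthogonal $D\times D$ matrices, and let $b_1$ be a fixed unit vector. Put $b_{j+1}=W_jb_j$.

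A \emph{forward query} to $W_j$ returns $W_jv$ for a chosen $v$, and a \emph{backward query} returns $W_j^Tv$. A run of an algorithm is \emph{complete} if its forward queries contain a subsequence addressed to $W_1,W_2,\dots,W_{M-1}$, in this order.

\begin{lemma}\label{lem:chase}
Suppose that a randomized algorithm makes at most $Q$ adaptive queries and outputs $y\in\R^D$. Then for every $h>0$,
\[
\Prob\big(\text{the run is incomplete and }\|y-hb_M\|\le\tfrac h2\big)\le\frac{C(Q,M)}{D},
\]
where $C(Q,M)$ depends only on $Q$ and $M$.
\end{lemma}

\begin{proof}
Fix the internal randomness of the algorithm, and let $\theta=y/\|y\|$ (any unit vector if $y=0$). On the event in question, $\ve{\theta}{b_M}\ge\frac12$. Append $M-1$ backward queries that compute $W_1^T\cdots W_{M-1}^T\theta$, and increase $Q$ accordingly. This does not affect completeness. We may assume that $D\ge2Q$.

At any time, let $V_j$ be the span of the inputs of the forward queries to $W_j$ and the answers of the backward queries to $W_j$. Let $\hat W_j$ equal $W_j$ on $V_j$ and zero on $V_j^\perp$. This matrix is determined by the history, and it has norm at most $1$ and rank at most $Q$. By the invariance of the uniform distribution and induction on the queries, the $W_j$ remain independent given the history. Each is uniform among the orthogonal matrices that agree with $\hat W_j$ on $V_j$.

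A query to $W_j$ therefore either changes nothing or adds a term $wv^T$ to $\hat W_j$, where $v\perp V_j$ and $w\perp W_jV_j$ are unit vectors. In a forward query, $v$ is determined by the history, and $w$ is uniform on the unit sphere of a subspace of dimension at least $D-Q$. In a backward query the roles of $v$ and $w$ are exchanged.

It follows that, for each $r\ge1$, the vector $X_r=\hat W_r\cdots\hat W_1b_1$ evolves as a martingale started at $0$. Put $X_0=b_1$. A query to $W_j$ with $j\le r$ changes $X_r$ by
\[
\ve{v}{X_{j-1}}\,\hat W_r\cdots\hat W_{j+1}w .
\]
The conditional second moment of this increment is at most
\begin{itemize}
\item $1/(D-Q)$ for a backward query, since $v$ is uniform;
\item $Q/(D-Q)$ for a forward query with $j<r$, since $w$ is uniform and $\hat W_{j+1}$ has rank at most $Q$;
\item $\|X_{r-1}\|^2$ for a forward query with $j=r$.
\end{itemize}

Stop $X_r$ just before the query that first completes a forward subsequence $W_1,\dots,W_r$, or at the end if there is none. This is a stopping time, because each query is chosen before it is answered. Let $e_r$ be the second moment of the stopped vector.

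If $r=1$, no forward query to $W_r$ precedes the stop. If $r\ge2$, every such query occurs before $X_{r-1}$ is stopped. As $\|X_{r-1}\|^2$ is a submartingale, each of the $Q$ steps contributes at most $e_{r-1}$ to $e_r$ through queries of this kind. Summing the second moments of the increments gives
\[
e_1\le\tfrac{Q^2}{D-Q},\qquad e_r\le Qe_{r-1}+\tfrac{Q^2}{D-Q}\quad(r\ge2).
\]
Thus $e_{M-1}\le2MQ^M/D$.

Because of the appended queries, $\ve{\theta}{b_M}=\ve{\theta}{X_{M-1}}$ at the end. In an incomplete run $X_{M-1}$ is not stopped earlier. By Markov's inequality, the required probability is at most $4e_{M-1}$.
\end{proof}

We now attach a function to a cut $(S,S^c)$, a length $M\ge2$ and a height $h>0$. Let $S_j=S$ for odd $j$ and $S_j=S^c$ for even $j$. Apply Lemma~\ref{lem:weights} to each side and scale the weights down. This gives $a\ge0$ with
\[
a(S_j)=\Lambda_S,\qquad a(B\cap S_j)\le L_B\quad\text{for all }j\text{ and }B.
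\]
Block $i$ receives a variable $x^{(i,j)}\in\R^D$ for each $1\le j\le M$ with $i\in S_j$. Define the \emph{chain}
\begin{equation}\label{eq:chain}
f_S(x)=\tfrac18\Big(\|y_1-hb_1\|^2+\sum_{j=1}^{M-1}\|y_{j+1}-W_jy_j\|^2\Big),\qquad y_j=\sum_{i\in S_j}\sqrt{a_i}\,x^{(i,j)} .
\end{equation}
This is a least squares function. In model (B), $A$ is the linear part of the residuals in \eqref{eq:chain}, so $\phi$ does not involve the matrices $W_j$.

\begin{lemma}\label{lem:chain}
Let $f$ be a sum of chains for several cuts, with disjoint variables and independent matrices. Then $f$ satisfies \eqref{eq:lip}. Moreover, fix a method, one of the chains and $h'>0$, and let $\Psi$ be independent of the matrices. If $y_M$ is computed from the output of the method, then
\[
\Prob\Big(N(\partial S)<\tfrac{M-3}2\ \text{ and }\ \|y_M-h'b_M\|\le\tfrac{h'}2\Big)\to0\qquad\text{as }D\to\infty .
\]
\end{lemma}

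\begin{proof}
Let $x$ be supported on the blocks in $B$. By the Cauchy--Schwarz inequality,
\[
\ve{\nabla^2f_S\,x}{x}\le\sum_j\|y_j\|^2\le\sum_j a(B\cap S_j)\sum_{i\in S_j}\|x^{(i,j)}\|^2\le L_B\sum_{i,j}\|x^{(i,j)}\|^2 .
\]
Different chains have disjoint variables, so summing these inequalities proves \eqref{eq:lip}.

For the second claim, regard the other chains as internal randomness. Each oracle call can be simulated by at most $2M$ queries. In model (B), forward queries to $W_j$ are needed only at the nodes of $S_j$. In model (A), the gradient with respect to $y_j$ is a combination of $y_j$, $W_{j-1}y_{j-1}$ and $W_j^Ty_{j+1}$, with the obvious changes at the two ends. So forward queries to $W_j$ are needed only at the nodes of $S_{j+1}$. In both models, consecutive matrices are applied forward on opposite sides of the cut.

We simulate the method in phases. A phase starts at a round where the states of all nodes are known. First run the nodes of $S$ up to the last round, as if nothing further arrived from $S^c$. Then do the same for the nodes of $S^c$. Both runs are correct through the first round in which either of them sends a message across the cut. Return to the end of that round, deliver its messages and start a new phase. If neither run sends such a message, we have the true output.

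The number of queries in this simulation is bounded independently of $D$. There are at most $N(\partial S)+1$ phases, each consisting of two one-sided stretches. A complete run needs at least $M-1$ such stretches, and hence $N(\partial S)\ge\frac{M-3}2$. The claim follows from Lemma~\ref{lem:chase}.
\end{proof}

\subsection{Convex Objective}

\begin{theorem}\label{thm:lb}
Take any network, any profile and $0<\epsilon\le10^{-4}\Lmin R^2$. Suppose that a method, in model (A) or (B), achieves $\Prob(F(x)-F^*\le\epsilon)\ge\frac12$ on every least squares problem of our class with $\Psi=0$. Then for every $d\in\R_+^E$ there is such a problem on which
\[
\E\sum_ed_eN_e\ge\frac{\cT(d)\,R}{150\sqrt\epsilon}.
\]
In particular, if $\E N_e\le c_eR/\sqrt\epsilon$ for all $e$ on every such problem, then $150c\in\cC$.
\end{theorem}

\begin{proof}
Assume that $\cT(d)>0$. Linear programming duality gives numbers $\nu_S\ge0$ with
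\[
\sum_{S:\,e\in\partial S}\nu_S\le d_e\quad(e\in E),\qquad\sum_S\nu_S\sqrt{\Lambda_S}=\cT(d).
\]
Put $\omega_S=\nu_S\sqrt{\Lambda_S}/\cT(d)$, so that $\sum_S\omega_S=1$, and put $T_S=R\sqrt{\Lambda_S/\epsilon}\ge100$. Let $x_0=0$, and let $f$ contain one chain for each $S$ with $\omega_S>0$, with
\[
M=\lfloor T_S/9\rfloor,\qquad h^2=\omega_SR^2\Lambda_S/M .
\]
The chain vanishes at $x^{(i,j)}=\sqrt{a_i}\,hb_j/\Lambda_S$, a point of squared norm $Mh^2/\Lambda_S=\omega_SR^2$. Hence $F^*=0$, and there is a minimizer of norm $R$.

The vector $y_M-hb_M$ is a sum of rotations of the $M$ residuals in \eqref{eq:chain}. So $f_S(x)\ge\|y_M-hb_M\|^2/(8M)$, and $\|y_M-hb_M\|>\frac h2$ implies
\[
f_S(x)>\frac{h^2}{32M}=\frac{\omega_S\,\epsilon\,T_S^2}{32M^2}\ge2\omega_S\epsilon .
\]
Also $\frac{M-3}2\ge\frac{T_S}{18}-2\ge\frac{T_S}{30}$. Call $S$ \emph{light} if $N(\partial S)<T_S/30$.

By Lemma~\ref{lem:chain}, for large $D$ the following event has probability at least $\frac25$: the method succeeds, and $f_S(x)>2\omega_S\epsilon$ for every light $S$ with $\omega_S>0$. On this event the light sets have total weight at most $\frac12$. Therefore
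\[
\sum_ed_eN_e\ge\sum_S\nu_SN(\partial S)\ge\frac{\cT(d)R}{30\sqrt\epsilon}\sum_{S\text{ not light}}\omega_S\ge\frac{\cT(d)R}{60\sqrt\epsilon}.
\]
The stated bound thus holds on average over the matrices, and hence for some choice of them. For the last claim, let $d$ be the indicator of $\partial S$, so that $\cT(d)\ge\sqrt{\Lambda_S}$.
\end{proof}

\subsection{Strongly Convex Objective}

\begin{theorem}\label{thm:lbsc}
Fix a network, a profile, $\mu>0$ and $R>0$, and let $\epsilon$ be small enough in terms of these. Suppose that a method, in model (A) or (B), achieves $\Prob(F(x)-F^*\le\epsilon)\ge\frac12$ on every least squares problem of our class with $\Psi=\frac\mu2\|\cdot\|^2$. Then there is such a problem on which, with probability at least $\frac25$,
\[
N(\partial S)\ge\tfrac1{20}\sqrt{\Lambda_S/\mu}\,\log\tfrac{\mu R^2}{\epsilon}\qquad\text{for all }\emptyset\ne S\subsetneq[n].
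\]
\end{theorem}

\begin{proof}
Let $t=\log(\mu R^2/\epsilon)$ and $x_0=0$. Use one chain for every $S$, with
\[
M=\big\lfloor\tfrac t8\sqrt{\Lambda_S/\mu}\big\rfloor,\qquad h^2=2^{-n}R^2\Lambda_S/M .
\]
For a given $y_j$, the least value of $\sum_i\|x^{(i,j)}\|^2$ is $\|y_j\|^2/\Lambda_S$. The optimal $y$ therefore minimizes
\begin{equation}\label{eq:reduced}
f_S+\tfrac{\mu}{2\Lambda_S}\sum_j\|y_j\|^2 .
\end{equation}
The optimality conditions are satisfied by $y_j=\eta_jb_j$, where
\[
\eta_j=h\,\frac{\cosh(\vartheta(M+\frac12-j))}{\cosh(\vartheta(M+\frac12))},\qquad\cosh\vartheta=1+\tfrac{2\mu}{\Lambda_S},\quad\vartheta>0 .
\]
Since $0<\eta_j\le h$, we have $\|x^*\|\le R$. Since $\vartheta\le2\sqrt{\mu/\Lambda_S}$, we have $\eta_M\ge he^{-\vartheta M}\ge he^{-t/4}$.

If $\|y_M-\eta_Mb_M\|>\eta_M/2$ in some chain, then
\[
F(x)-F^*\ge\tfrac\mu2\|x-x^*\|^2>\frac{\mu\eta_M^2}{8\Lambda_S}\ge\frac{2^{-n}e^{t/2}}{8M}\,\epsilon .
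\]
For large $t$ the right side exceeds $\epsilon$, and $\frac{M-3}2\ge\frac t{20}\sqrt{\Lambda_S/\mu}$. Apply Lemma~\ref{lem:chain} to every chain with $h'=\eta_M$, take $D$ large, and average over the matrices.
\end{proof}

\section{Comparison of Methods with Communication Guarantees}\label{sec:comparison}

We first evaluate $\cT$ on some networks, and then compare methods on the square grid.

\subsection{The optimal cost}

\begin{itemize}
\item \textbf{Trees.} Lemma~\ref{lem:weights} implies $L_{B\cup B'}\le L_B+L_{B'}$. Take a rooted spanning tree of $G$. Put $c_e=\sqrt{L_{S_e}}$ on its edges, where $S_e$ is the subtree below $e$, and $c_e=0$ elsewhere. A set $S$ that avoids the root is covered by the subtrees below the tree edges in $\partial S$, so $c\in\cC$. If $G$ is itself a tree, the root chosen in Lemma~\ref{lem:tree} gives
\[
\cT(d)=\sum_ed_e\sqrt{\Lambda_{S_e}} .
\]
For an additive profile this is Gilbert's network cost \cite{Gilbert} with a square-root price for flow.
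\end{itemize}
In the remaining items $L_S=|S|$ and $d_e=1$.
\begin{itemize}
\item \textbf{Paths.} The last formula gives $\cT=\Theta(n^{3/2})$. On a path, the accelerated full gradient method is therefore optimal, and randomization cannot help.
\item \textbf{Graphs of diameter $\Delta$.} The cuts around single nodes give $\cT\ge n/2$. In a breadth-first tree, $\sum_e|S_e|$ is the sum of the depths of the nodes. Hence $\cT\le\sum_e\sqrt{|S_e|}\le n\sqrt\Delta$. Sending each update of accelerated CD separately can cost $n\Delta$ instead.
\item \textbf{Square grids.} Suppose one side $B$ of a cut contains no full row and no full column. Then every row and column meeting $B$ contains a cut edge, and there are at least $2\sqrt{|B|}$ such lines. Otherwise both sides contain a full line. These lines are parallel, so the cut has at least $\sqrt n$ edges. In either case $c\equiv1$ satisfies \eqref{eq:cut}. Thus $\cT=\Theta(n)$, and \emph{every} link needs to carry only $\tilde O(R/\sqrt\epsilon)$ messages in expectation.
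\end{itemize}

\subsection{Methods on the square grid}

Table~\ref{T:grid} converts published iteration bounds into message counts. We charge $\sqrt{ns}$ messages for a random batch of $s$ blocks, which is the order of the length of a shortest tree joining them. The fourth row refers to model (B), where the dual of the regularized problem is a finite sum plus a proximal term.

\begin{table}[!ht]
\centering
{\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|c|}
\hline
Method & Iterations & Messages per iteration & Total\\
\hline\hline
Uniform CD \cite{RT,LuXiao} & $nR^2/\epsilon$ & $n^{1/2}$ & $n^{3/2}R^2/\epsilon$\\
Accelerated gradient \cite{NesBook} & $n^{1/2}R/\sqrt\epsilon$ & $n$ & $n^{3/2}R/\sqrt\epsilon$\\
Accelerated CD, batch size $s$ \cite{APPROX} & $nR/\sqrt{s\epsilon}$ & $\sqrt{ns}$ & $n^{3/2}R/\sqrt\epsilon$\\
Katyusha on the dual, batch size $\sqrt n$ \cite{Katyusha} & $n^{1/2}R/\sqrt\epsilon$ & $n^{3/4}$ & $n^{5/4}R/\sqrt\epsilon$\\
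Algorithm~\ref{alg} & $n^{1/2}R/\sqrt\epsilon$ & $n^{1/2}$ on average & $nR/\sqrt\epsilon$\\
\hline
Lower bound (Theorem~\ref{thm:lb}) & & & $nR/\sqrt\epsilon$\\
\hline
\end{tabular}}
\caption{Guarantees on the $\sqrt n\times\sqrt n$ grid with $L_S=|S|$. Logarithmic factors and terms involving the initial function gap are omitted.}
\label{T:grid}
\end{table}

The third row shows that no batch size improves the bound for accelerated CD. Working with two time scales, as in the fourth row, removes half of the excess exponent. Algorithm~\ref{alg} works with all dyadic time scales and removes the rest.

\section{Applications}\label{sec:applications}

\subsection{Sparse Regression and Linear Classification}

Let $F(x)=\frac12\|Ax-b\|^2+\gamma\|x\|_1$ and $x_0=0$, and let node $i$ hold the column $A_i$. This is model (B) with $L_S=\|A_S\|^2$. In the setting of Theorem~\ref{thm:convex}, the map $Z_i$ is soft thresholding:
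\[
Z_i(u)=\tfrac1\mu\operatorname{sign}(u)\max\{|u|-\gamma,0\}.
\]
By \eqref{eq:reply}, an active block computes two inner products and contributes a multiple of its column. It keeps no iterate between visits. Using running sums for the averages, the root stores $O(J+1)$ vectors in $\R^m$.

Since the hierarchy contains the singletons, column $i$ is read $\tilde O(\|A_i\|R/\sqrt\epsilon)$ times in expectation. Up to logarithms, this is the number of reads made by non-uniform accelerated CD \cite{NUACDM,NesStich}. Logistic and squared hinge losses are handled in the same way, with $L_S\le\|A_S\|^2$ times the Lipschitz constant of $\nabla\phi$.

\subsection{Decentralized Finite Sums}

Now let the nodes hold examples instead of features. Consider
\begin{equation}\label{eq:sum}
\min_yH(y)\eqdef\sum_{i=1}^nf_i(y)+\tfrac\mu2\|y\|^2 ,
\end{equation}
where $f_i$ is convex with an $L_i$-Lipschitz gradient, and the minimizer satisfies $\|y^*\|\le R$. Node $i$ can evaluate $\nabla f_i$, and every node is to output the solution.

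\begin{theorem}\label{thm:sum}
Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:lbsc} hold for problem \eqref{eq:sum}, with $L_S=\sum_{i\in S}L_i$. In the upper bound, each message is one vector of the dimension of $y$.
\end{theorem}

\begin{proof}
Use model (B) with $x_0=0$, $\phi=\frac12\|\cdot\|^2$, $A_i=\sqrt{L_i}\,I$, and $\Psi_i$ defined by $\Psi_i^*(u)=\frac1\mu f_i(u/\sqrt{L_i})$. Then $\Psi$ is $\mu$-strongly convex and $A_iZ_i(A_i^Tr)=\frac1\mu\nabla f_i(r)$. So \eqref{eq:reply} needs only gradients of the $f_i$.

The condition $x^*=Z(-A^TAx^*)$ shows that $y^*=-Ax^*$. Hence $\varphi(x)=\frac12\|Ax+y^*\|^2$ and $\Phi_0\le\frac12(1+\kappa)R^2\le\kappa R^2$. The gradient of $H$ is $2L$-Lipschitz, so \eqref{eq:rate} gives
\[
\E\,H(-Ax_K)-H(y^*)\le2\kappa LR^2e^{-\sigma K}.
\]
The value of $K$ in \eqref{eq:K} therefore suffices. At the end the root distributes $-Ax_K$ in place of $r_K$, and the loads are those of Theorem~\ref{thm:main}.

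For the lower bound, take $y_1,\dots,y_M$ themselves as the variables of a chain. Give node $i\in S_j$ the $j$-th squared residual of \eqref{eq:chain}, with weight $a_i/8$. The residuals given to one node involve disjoint variables, so $\nabla f_i$ is $L_i$-Lipschitz. Consecutive matrices are again applied forward on opposite sides of the cut, so Lemma~\ref{lem:chain} applies. The chain contributes $\Lambda_S$ times \eqref{eq:reduced} to $H$, and thus has the same minimizer $y_j=\eta_jb_j$. Choose $h^2=2^{-n}R^2/M$. Then $\|y^*\|\le R$, and an error above $\eta_M/2$ in $y_M$ gives a gap above $\mu\eta_M^2/8\ge2^{-n}e^{t/2}\epsilon/(8M)$. The proof of Theorem~\ref{thm:lbsc} concludes as before.
\end{proof}

For example, take equal constants $L_i$ on the square grid. Passing to the profile $\max\{L_S,\mu\}$ if necessary, we obtain a method that sends $\tilde O(n+\sqrt{n\kappa})$ vectors in total, where $\kappa=\sum_iL_i/\mu$. Up to logarithms, this is the number of gradient evaluations made by optimal finite-sum methods with free access to every summand \cite{Katyusha,LanZhou,WS}. The accelerated gradient method over a spanning tree sends $\tilde O(n+n\sqrt\kappa)$ vectors.

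\end{document}
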